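# The exact complexity exponent of a shrinking extragradient algorithm for split equilibrium problems in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Son and Anh proved strong convergence of a shrinking extragradient algorithm for a split problem with a pseudomonotone Lipschitz-type bifunction, a monotone bifunction and two nonexpansive mappings. We determine its worst-case complexity exponent when the first space is $\mathbb R^d$, $d\ge2$. Accuracy is measured by the step residual, the larger of the distances from the iterate to the two auxiliary points that define its cuts. For starting points within distance $1$ of the solution set, the worst-case number of iterations needed to bring this residual below $\varepsilon$ is $\varepsilon^{-\gamma_d+o(1)}$, where
$$\gamma_2=1,\qquad \gamma_3=\tfrac43,\qquad \gamma_{d+2}=1+\tfrac12\gamma_d .$$
The upper bound holds for all admissible data. The matching examples depend on $\varepsilon$ and on the prescribed parameters. Each consists of a pseudomonotone Lipschitz variational inequality and one nonexpansive mapping.

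**Mathematics Subject Classification:** 47H09, 47J25, 52A27, 65K15, 90C60

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Let $f$ and $g$ be bifunctions on $C$ and $Q$, and let $S:C\to C$ and $T:Q\to Q$ be nonexpansive. Write $\mathrm{Sol}(C,f)=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$. The split equilibrium and nonexpansive mapping problem asks for a point of
$$\Omega=\{x\in \mathrm{Sol}(C,f)\cap \mathrm{Fix}(S):\ Ax\in \mathrm{Sol}(Q,g)\cap \mathrm{Fix}(T)\}.$$

He [8] treated monotone $f$ and $g$, with $S$ and $T$ the identities. Dinh, Son and Anh [4] allowed $f$ to be pseudomonotone by using the extragradient step of [14]. Their strongly convergent algorithm starts from $x^1\in C_1=C$ and reads
$$
\begin{cases}
y^k=\arg\min\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:\ y\in C\},\\
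z^k=\arg\min\{\lambda_kf(y^k,y)+\frac12\|y-x^k\|^2:\ y\in C\},\\
t^k=(1-\alpha)z^k+\alpha Sz^k,\qquad u^k=T^g_{\alpha_k}At^k,\\
s^k=P_C\big(t^k+\mu A^*(Tu^k-At^k)\big),\\
C_{k+1}=\{x\in C_k:\ \|s^k-x\|\le\|t^k-x\|\le\|x^k-x\|\},\\
x^{k+1}=P_{C_{k+1}}(x^1),
\end{cases}\tag{1}
$$
where $T^g_{\alpha_k}$ is the resolvent of $g$. Their proof shows that the *step residual*
$$r_k=\max\{\|t^k-x^k\|,\ \|s^k-x^k\|\}$$
tends to zero. This residual vanishes exactly when $x^k\in\Omega$. No rate is given in [4].

Projecting the starting point onto outer approximations goes back to Haugazeau; see [1, 12, 13]. Keeping all earlier cuts, as (1) does, is the shrinking projection method of Takahashi, Takeuchi and Kubota [15]. A standard telescoping argument, of the kind used for level methods [10] and by Beck and Sabach [2], gives $\sum_k r_k^2\le4\,\mathrm{dist}(x^1,\Omega)^2$. Thus $O(\varepsilon^{-2})$ iterations suffice in every Hilbert space.

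In fixed dimension one might expect the accumulated cuts to do much better. For contractions, methods that query a centre of the remaining region need only logarithmically many steps [7]. For (1) with $d\ge3$, we know of no published upper bound with exponent below $2$, and of no published lower bound with exponent above $1$.

We prove that the worst-case exponent of (1) for $r_k$ on $\mathcal H_1=\mathbb R^d$, $d\geq 2$, is
$$
\gamma_d=\begin{cases}2-2^{(2-d)/2},& d\text{ even},\\[2pt] 2-\frac13\,2^{(5-d)/2},& d\text{ odd}.\end{cases}
$$
Its first values are $1,\frac43,\frac32,\frac53,\frac74,\frac{11}6$. So the exponent $2$ can be lowered in every dimension, but only by an amount exponentially small in $d$. The lower bound uses two features of (1): $f$ need only be pseudomonotone, and each iteration makes two separate cuts. In our examples the first cut keeps the residual large, while the second steers the iterate.

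Section 2 lists the assumptions and introduces an extremal problem for affine functions. Section 3 proves the upper bound by removing two dimensions at a time. Section 4 builds the examples by adding two dimensions at a time.

## 2 Preliminaries

We use the hypotheses of [4].

**Assumptions A.** The bifunction $g$ vanishes on the diagonal and is monotone. It is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second.

**Assumptions B.** The bifunction $f$ vanishes on the diagonal, is jointly weakly continuous, and is convex and subdifferentiable in the second variable. It is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$. For some $c_1,c_2>0$ and all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2 .$$

The point $T^g_\beta u$ is the unique $w\in Q$ with $\beta g(w,v)+\langle v-w,w-u\rangle\ge0$ for all $v\in Q$. The parameters are *admissible* if
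$$\lambda_k\in[a,b]\subset\Big(0,\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\}\Big),\quad 0<\alpha<1,\quad 0<\mu<\|A\|^{-2},\quad \inf_k\alpha_k>0 .$$

**Lemma 1** ([4, proof of Theorem 2]). *Under Assumptions A and B, with admissible parameters and $\Omega\ne\emptyset$, the sets $C_k$ are closed, convex and contain $\Omega$.*

Put $x_k=x^k-x^1$. For $m>k$ we have $x^m\in C_{k+1}\subset C_k$. Hence $\|x_k\|\le\mathrm{dist}(x^1,\Omega)$ and
$$\langle x_k,x_m-x_k\rangle\ge0,\qquad \|x_m-x_k\|^2\le\|x_m\|^2-\|x_k\|^2 .\tag{2}$$
If $r_k>0$, let $w_k$ be the unit vector along the longer of $t^k-x^k$ and $s^k-x^k$. The definition of $C_{k+1}$ gives
$$\langle w_k,x_m-x_k\rangle\ge r_k/2\qquad(m>k).\tag{3}$$

**Lemma 2** (Kirszbraun [9]). *Every nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

We write $X\lesssim Y$ if $X\le cY$, with $c$ depending only on the dimension and, when present, on a parameter $\eta$. For a finite sequence of vectors $p=(p_k)$ put
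$$\mathrm{var}(p)=\max_{k_0<\dots<k_j}\Big(\sum_{i=1}^j\|p_{k_i}-p_{k_{i-1}}\|^2\Big)^{1/2}.$$
This is a seminorm. It does not increase when terms are deleted or consecutively repeated.

**Chains.** Let $n\ge0$, $U=[-1,1]^n$, $V\ge2$ and $\delta\ge1$. A *chain* of dimension $n$, size $V$, height $\delta$ and length $N$ consists of affine functions $\ell_k(v)=\langle p_k,v\rangle+q_k$, $1\le k\le N+1$, with $\ell_{N+1}=0$, and marked points $v_1,\dots,v_N\in U$, such that
$$|\ell_k|\le V\text{ on }U,\qquad \mathrm{var}(p)\le V,\qquad \ell_k(v_k)\ge\ell_m(v_k)+\delta\quad(k<m).$$
Put $h_k=\max_{m\ge k}\ell_m$. The *cap* of step $k$ is the convex set $K_k=\{v\in U:\ell_k(v)\ge h_{k+1}(v)\}$, and $D_k$ is its diameter. Let $\mathcal N_n(V)$ be the supremum of the lengths of chains of dimension $n$, size $V$ and height $1$.

For $0<\rho\le V$, cut $\{1,\dots,N\}$ greedily into intervals $I$ on which $\|p_k-p_I\|\le\rho$, where $p_I=p_{\min I}$. We call them *$\rho$-windows* and put $h_I=h_{1+\max I}$. Consecutive vectors $p_I$ are more than $\rho$ apart, so there are at most $2V^2/\rho^2$ windows.

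**Lemma 3.** *Let $1\le j\le n$. In a chain as above, suppose that for some indices $k$ the cap $K_k$ contains a $j$-dimensional simplex $\Delta_k$ with vertex $v_k$. Then $\mathcal N_{n-j}(3V)\gtrsim\delta\sum_k|\Delta_k|$, where $|\cdot|$ denotes $j$-dimensional volume.*

*Proof.* By concavity, $\ell_k-h_{k+1}\ge\delta/2$ on $(v_k+\Delta_k)/2$. The projection of this simplex onto some coordinate $j$-plane has volume $\gtrsim|\Delta_k|$. By averaging, we can fix the values of $j$ coordinates so that the resulting section of $U$ meets $\gtrsim\sum|\Delta_k|$ of these simplices.

Keep only the corresponding functions and $\ell_{N+1}$, and restrict them to the section. Replace each retained $\ell_k$, $k\le N$, by $2\ell_k,\ 2\ell_k-1,\dots,\ 2\ell_k-\lfloor\delta\rfloor+1$. Since $\delta\le V$, the result is a chain of height $1$ and size $3V$. ∎

The next count adapts the parallel-body argument of Dudley [5] and Bronshteyn and Ivanov [3].

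**Lemma 4.** *Let $\psi$ be continuous and convex on $[-1,1]$, let $l_1,\dots,l_N$ be affine with slopes $\sigma_i\in[-P,P]$, and let $\delta,s,P>0$. Suppose that $l_i\le\psi+s$ on $[-1,1]$ and that there are points $\xi_i\in[-1,1]$ with*
$$l_i(\xi_i)\ge\delta+\max\{\psi,l_{i+1},\dots,l_N\}(\xi_i).$$
*Then $\gtrsim N(\delta/s)^{3/2}/\log(2+P/\delta)$ of the intervals $J_i=\{l_i>\psi\}$ are pairwise disjoint.*

*Proof.* A finite family of intervals covering no point more than $m$ times splits into $m$ subfamilies of pairwise disjoint intervals. So we fix $\xi_0$ and count the indices $i$ with $\xi_0\in J_i$. Note that $\delta\le s$.

For those with $|\xi_i-\xi_0|\le\delta/(4P)$, the values $l_i(\xi_0)$ are $\delta/2$-separated and lie in an interval of length $s$. There are $\lesssim s/\delta$ of them.

The others fall into $O(\log(2+P/\delta))$ classes, given by $\xi_i-\xi_0\in[\theta,2\theta]$ or by its mirror image. Consider a class of the first kind. Both $\xi_0$ and $\xi_0+\theta$ lie in $J_i$, so $\sigma_i$ is within $s/\theta$ of the slope of the corresponding chord of $\psi$. With $\kappa=s/\theta^2$, the points $\zeta_i=\xi_i+\sigma_i/\kappa$ of the class therefore lie in an interval of length $3\theta$. Put
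$$G_i(\zeta)=\min_{|\xi|\le1}\Big[\max\{\psi,l_i,\dots,l_N\}(\xi)+\tfrac\kappa2(\xi-\zeta)^2\Big].$$
These functions decrease in $i$, and $G_1-G_{N+1}\le s$. Moreover,
$$G_i(\zeta)-G_{i+1}(\zeta)\ge\Big[l_i(\zeta)-\frac{\sigma_i^2}{2\kappa}\Big]-\Big[l_i(\xi_i)-\delta+\frac\kappa2(\xi_i-\zeta)^2\Big]=\delta-\frac\kappa2(\zeta-\zeta_i)^2 .$$
Thus at most $2s/\delta$ of the $\zeta_i$ lie within $\theta\sqrt{\delta/s}$ of any point. The class has $\lesssim(s/\delta)^{3/2}$ members. ∎

## 3 Upper bound theorem

**Theorem 1.** *Let $\mathcal H_1=\mathbb R^d$ with $d\ge2$, and let $\mathcal H_2$ be any real Hilbert space. Suppose that Assumptions A and B hold, the parameters are admissible, and $\mathrm{dist}(x^1,\Omega)\le R<\infty$. Then, for all $\eta>0$ and $0<\varepsilon\le R$, algorithm (1) satisfies*
$$\#\{k:\ r_k\ge\varepsilon\}\le c(d,\eta)\,(R/\varepsilon)^{\gamma_d+\eta}.$$

We first bound the length of chains.

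**Lemma 5.** *We have $\mathcal N_0(V)\le V$ and $\mathcal N_1(V)\lesssim V^{4/3}$.*

*Proof.* The first claim is clear. Let $n=1$. We may assume that $\beta=32V/N<1$. Since
$$\sum_k\int_{-2}^2(\ell_k-h_{k+1})_+=\int_{-2}^2h_1\le8V,$$
at least $N/2$ of the intervals $\{\ell_k-h_{k+1}\ge\frac12\}\cap[-2,2]$ have length at most $\beta$. We count only these indices.

Each such interval $[v^-,v^+]$ contains $v_k$, so it lies in $(-2,2)$. Choose $m^\pm>k$ with
$$\ell_{m^\pm}(v^\pm)=h_{k+1}(v^\pm)=\ell_k(v^\pm)-\tfrac12.$$
Comparison with the values at $v_k$ shows that
$$\rho_k:=\min\{p_k-p_{m^-},\ p_{m^+}-p_k\}\in[1/(2\beta),V].$$
Fix $\rho=2^i/(2\beta)\le V$ with $i\ge0$, and a $(\rho/3)$-window $I$. Consider the counted indices $k\in I$ with $\rho\le\rho_k<2\rho$. Their indices $m^\pm$ come after $I$. The numbers $G_j=\min_{|v|\le2}(h_j(v)-p_Iv)$ decrease in $j$.

We can write $p_I=(1-\theta)p_k+\theta p_{m^\pm}$ with $0\le\theta\le\frac13$, for one of the signs. The function $(1-\theta)\ell_k(v)+\theta\ell_{m^\pm}(v)-p_Iv$ is constant and is at most $G_k$. Evaluating it at $v^\pm$ gives $G_k\ge G_{k+1}+\frac13$.

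On the other hand, suppose that $\rho_k=p_k-p_{m^-}$; the other case is symmetric. At $v^+$, both $\ell_{m^-}$ and $\ell_{m^+}$ are at least $h_{k+1}(v^+)-2\rho\beta$. Their convex combination of slope $p_I$ shows that $G_{1+\max I}\ge G_{k+1}-2\rho\beta$.

So $I$ contains at most $1+6\rho\beta\le8\rho\beta$ of the indices considered. Summing over windows and over $\rho$,
$$N\lesssim\sum_\rho\frac{V^2}{\rho^2}\,\rho\beta\lesssim V^2\beta^2\lesssim \frac{V^4}{N^2}.\qquad∎$$

Now let $n\ge2$. Call step $k$ of a chain of height $\delta$ *$\rho$-thin* if $K_k$ lies within distance $\delta/(8\sqrt n\,\rho)$ of a line through $v_k$. Caps that are not thin contain large triangles, to which Lemma 3 applies. The next lemma shows that thin steps can be merged at little cost.

**Lemma 6.** *Suppose that at least half of the steps of a chain of dimension $n\ge2$, size $V$, height $\delta$ and length $N\ge1$ are $\rho$-thin. Then $\rho\le V$. Moreover, there is a chain of dimension $n$ and size $c_0V$, with $c_0=c_0(n)\ge1$, whose height $\delta'$, length $N'$ and cap diameters $D_k'$ satisfy*
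$$N'\delta'^{\,3/2}\gtrsim\frac{N\delta^{3/2}}{\log^2V},\qquad \sum_k\min\Big\{\frac{\delta'}{D_k'},\rho\Big\}\lesssim\frac{V^2}\rho .$$

*Proof.* The function $\ell_k-h_{k+1}$ is $V$-Lipschitz and $\delta\le V$. So $K_k$ contains two orthogonal segments of length $\delta/V$ issuing from $v_k$. Thinness therefore forces $\rho\le V$.

The unit direction of each line has a coordinate of modulus at least $1/\sqrt n$. We may assume that this is the first coordinate for at least $N/(2n)$ thin steps, and we consider only those steps. Let $\pi(v)$ be the first coordinate of $v$, and put $P=2\sqrt n\,\rho$.

*Step 1: a cone condition.* Let $k$ lie in the $\rho$-window $I$, and put $\Lambda=\{v\in U:\ell_k(v)\ge h_I(v)\}$. This is a convex set containing $v_k$. The slopes in $I$ differ by at most $2\rho$, so every $v\in\Lambda$ with $\|v-v_k\|\le\delta/(2\rho)$ belongs to $K_k$. For such $v$, thinness gives
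$$\|v-v_k\|\le\sqrt n\,|\pi(v-v_k)|+\delta/(4\rho).$$
At distance exactly $\delta/(2\rho)$ this implies $\|v-v_k\|\le2\sqrt n\,|\pi(v-v_k)|$. By convexity the last inequality holds for all more distant points of $\Lambda$. Hence
$$\rho\|v-v_k\|\le P|\pi(v-v_k)|+\delta/4\qquad(v\in\Lambda).\tag{4}$$

*Step 2: reduction to one variable.* For a continuous convex function $h$ on $U$ and $\xi\in\mathbb R$ put
$$\Pi h(\xi)=\min_{v\in U}\big[h(v)-\langle p_I,v\rangle+P|\pi(v)-\xi|\big].$$
This function is convex and $P$-Lipschitz, and $\Pi$ preserves order. We claim that, at $\xi_k=\pi(v_k)$,
$$\Pi h_k(\xi_k)\ge\Pi h_{k+1}(\xi_k)+3\delta/4 .\tag{5}$$
Let $\beta=\ell_k(v_k)-\langle p_I,v_k\rangle$. Clearly $\Pi h_{k+1}(\xi_k)\le\beta-\delta$. For $v\in\Lambda$, (4) shows that the bracket defining $\Pi h_k(\xi_k)$ is at least $\beta-\delta/4$.

For $v\notin\Lambda$, use instead the bracket for $h_I\le h_k$, which is convex in $v$. It is at most $\beta-\delta$ at $v_k$. By (4), it is at least $\beta-\delta/4$ at the point of $[v_k,v]$ where $h_I=\ell_k$. So it is at least $\beta-\delta/4$ at $v$, and (5) follows.

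Let $l_k$ be an affine function supporting $\Pi h_k$ at $\xi_k$. Then $\max_{[-1,1]}(l_k-\Pi h_I)\in[3\delta/4,V]$. For some $s\ge3\delta/4$, this maximum lies in $[s,2s]$ for $\gtrsim N/\log V$ indices, counted over all windows.

By (5), Lemma 4 applies to these indices in each window, with $\psi=\Pi h_I$. It selects in total
$$N'\gtrsim N(\delta/s)^{3/2}/\log^2V$$
functions $l_k$, whose intervals $\{l_k>\Pi h_I\}$ are disjoint within each window.

*Step 3: the new chain.* For each selected function put
$$\ell'_k(v)=l_k(\pi(v))+\langle p_I,v\rangle,\qquad O_k=\{v\in U:\ell_k'(v)>h_I(v)\}.$$
Since $\Pi h(\pi(v))\le h(v)-\langle p_I,v\rangle$, we have $\ell'_k\le h_k$ on $U$, and the intervals $\pi(O_k)$ of one window are disjoint.

Choose $\xi$ with $l_k(\xi)\ge\Pi h_I(\xi)+s$, and let $v_k'$ attain the minimum in $\Pi h_I(\xi)$. As $l_k$ is $P$-Lipschitz, $\ell_k'(v_k')\ge h_I(v_k')+s$.

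List the new functions window by window, ordering the intervals $\pi(O_k)$ from left to right within each window, and end with the zero function. On $O_k$, every later function is at most $h_I$. Thus $\ell_k'$ exceeds all later functions by at least $s$ at $v_k'$, and its cap contains $O_k$.

Let $l_k,l_m$ be consecutive in one window, with slopes $\sigma_k,\sigma_m$. Consider the continuous convex function
$$\tilde h(\xi)=\min\{h_I(v)-\langle p_I,v\rangle:\ v\in U,\ \pi(v)=\xi\}.$$
At the right endpoint $\xi^*$ of $\pi(O_k)=\{l_k>\tilde h\}$ we have $\tilde h\ge\max\{l_k,l_m\}$. The chord of $\tilde h$ from $\pi(v_k')$ to $\xi^*$ therefore has slope at least $\sigma_k+s/D_k'$. The chord from $\xi^*$ to $\pi(v_m')$ has slope at most $\sigma_m$. Hence
$$\sigma_m-\sigma_k\ge s/D_k'.$$
Each window thus contributes at most $2P+\rho$ to $\sum\min\{s/D_k',\rho\}$, and the whole sum is $\lesssim V^2/\rho$.

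The new slopes are $p_I+(\sigma_k,0,\dots,0)$. The first summands have variation at most $V$. The $\sigma_k$ lie in $[-P,P]$ and increase within each window, so their squared variation is $\lesssim P^2V^2/\rho^2\lesssim V^2$. Also $0\le\ell_k'(v_k')\le V$, so $|\ell_k'|\lesssim V$ on $U$. Doubling all functions gives the required chain, with $\delta'=2s\ge1$. ∎

**Lemma 7.** *For all $n\ge0$ and $\eta>0$, $\mathcal N_n(V)\lesssim V^{\gamma_{n+2}+\eta}$.*

*Proof.* We use induction on $n$, starting from Lemma 5. Take a chain of dimension $n\ge2$, size $V$, height $1$ and length $N$. Let $0<\eta<1$ and put
$$\Theta=N^\eta,\qquad \rho_i=\Theta^iV/\sqrt N.$$
We may assume that $\Theta\ge c_0^2$.

We construct chains numbered $i=0,1,\dots$, of size $c_0^iV$, length $N_i$ and height $\delta_i$, with
$$N_i\delta_i^{3/2}\gtrsim\frac N{\log^{2i}V},\qquad \sum_k\min\Big\{\frac{\delta_i}{D_k},\rho_i\Big\}\lesssim\frac{V^2}{\rho_i}.\tag{6}$$
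The given chain serves for $i=0$, because $N\rho_0=V^2/\rho_0$. If at least half of the steps of chain $i$ are $\rho_{i+1}$-thin, Lemma 6 supplies chain $i+1$. This requires $\rho_{i+1}\le c_0^iV$, which forces $i\le1/\eta$. So the process stops at some $i\le1+1/\eta$, and the constants in (6) depend only on $n$ and $\eta$.

In the last chain, at least $N_i/2$ steps are not $\rho_{i+1}$-thin. All sums below run over these steps. They satisfy $\delta_i/D_k\lesssim\Theta\rho_i$, so (6) gives $\sum\delta_i/D_k\lesssim\Theta V^2/\rho_i$. By the Cauchy–Schwarz inequality,
$$\sum D_k\gtrsim\frac{N_i^2\delta_i\rho_i}{\Theta V^2}.$$

Join $v_k$ to a farthest point of $K_k$. This segment has length at least $D_k/2$, and some point of $K_k$ is at distance $\gtrsim\delta_i/(\Theta\rho_i)$ from its line. Thus $K_k$ contains a triangle with vertex $v_k$ and area $\gtrsim D_k\delta_i/(\Theta\rho_i)$. Lemma 3 yields
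$$\mathcal N_{n-2}(3c_0^iV)\gtrsim\frac{N_i^2\delta_i^3}{\Theta^2V^2}\gtrsim\frac{N^{2-2\eta}}{V^2\log^{4i}V}.$$
By induction, $N^{2-2\eta}\lesssim V^{2+\gamma_n+2\eta}$. Since $\eta$ is arbitrary and $\gamma_{n+2}=1+\gamma_n/2$, the claim follows. ∎

*Proof of Theorem 1.* Only (2) and (3) are used. By scaling, assume $R=1$; we may also assume $\varepsilon\le\frac12$. Keep only the indices with $r_k\ge\varepsilon$.

All but the first of them have $\|x_k\|\ge\varepsilon/2$. They fall into $O(\log(1/\varepsilon))$ dyadic shells, and enlarging a shell preserves (2) and (3). So it suffices to count points with $1\le\|x_k\|\le2$.

Write $w_k=o_k+\sigma x_k$ with $o_k\perp x_k$. Then $|\sigma|\le1$, so
$$\langle x_k+o_k,x_m-x_k\rangle\ge\varepsilon/2\qquad(m>k).\tag{7}$$
If $\|o_k\|\le\sqrt\varepsilon$, then $\tau=\|x_m\|^2-\|x_k\|^2$ satisfies $\varepsilon/2\le\tau/2+\sqrt{\varepsilon\tau}$. Hence $\tau\gtrsim\varepsilon$, and there are $O(1/\varepsilon)$ such indices.

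The others form $O(\log(1/\varepsilon))$ classes $\omega\le\|o_k\|\le2\omega$, with $\sqrt\varepsilon\le\omega\le1$. Split each class into $O(\omega^{-2})$ groups on which $\|x_k\|^2$ varies by at most $\omega^2/100$.

Fix a group, and rotate so that its first point is $\bar x=(0,\|\bar x\|)\in\mathbb R^{d-1}\times\mathbb R$. Write
$$x_k-\bar x=-(\omega p_k,\omega^2q_k),\qquad \ell_k(v)=\langle p_k,v\rangle+q_k .$$
By (2), $\|p_k\|\le\mathrm{var}(p)\le\frac1{10}$ and $|q_k|\le1$. For $e=(e',e'')$ with $e''>0$ put $[e]=e'/(\omega e'')$. Then
$$\langle e,x_m-x_k\rangle=\omega^2e''\,(\ell_k-\ell_m)([e]).$$

The last coordinate of $x_k$ lies in $[1,2]$. That of $o_k$ equals $\langle o_k,\bar x-x_k\rangle/\|\bar x\|$, and so has modulus at most $\omega^2/5$. It follows that
$$\|[x_k]\|\le0.1,\qquad 0.3\le\|[x_k+o_k]\|\le3 .$$
For $m>k$, (2) and (7) show that $\ell_k-\ell_m$ is nonnegative at $[x_k]$ and at least $\varepsilon/(5\omega^2)$ at $[x_k+o_k]$.

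Let $\ell_*$ be the last function of the group. The functions
$$v\mapsto5\omega^2\varepsilon^{-1}(\ell_k-\ell_*)(3v)$$
form a chain of dimension $d-1$, height $1$ and size $O(\omega^2/\varepsilon)$. Each cap contains a segment of length at least $1/15$ issuing from its marked point. By Lemma 3 with $j=1$ and Lemma 7, the group has $\lesssim(\omega^2/\varepsilon)^{\gamma_d+\eta}$ members.

Since $\gamma_d\ge1$, each class has $\lesssim\varepsilon^{-\gamma_d-\eta}$ members. The logarithmic factors are absorbed by changing $\eta$. ∎

When $S$ is the identity, the bound also applies to the usual extragradient residual.

**Corollary 1.** *If $S=I$ in Theorem 1, the same bound holds for $\#\{k:\|x^k-y^k\|\ge\varepsilon\}$, with a constant depending also on $bc_1$ and $bc_2$.*

*Proof.* Adding the optimality conditions for $y^k$ and $z^k$ gives
$$\|y^k-z^k\|^2\le\lambda_k\big[f(x^k,z^k)-f(x^k,y^k)-f(y^k,z^k)\big]\le bc_1\|x^k-y^k\|^2+bc_2\|y^k-z^k\|^2.$$
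Hence $r_k\ge\|x^k-z^k\|\ge(1-\theta)\|x^k-y^k\|$, where $\theta^2=bc_1/(1-bc_2)<1$. ∎

## 4 Lower bound theorem

**Theorem 2.** *Let $d\ge2$, $\mathcal H_1=\mathcal H_2=C=Q=\mathbb R^d$, $A=S=I$ and $g=0$. Fix $c_1,c_2>0$ and any admissible parameters. There is a constant $c$ such that, for every sufficiently small $\varepsilon>0$, one can find*

- *a bifunction $f(x,y)=\langle F(x),y-x\rangle$ with $F$ Lipschitz, satisfying Assumptions B with the constants $c_1,c_2$, and*
- *a nonexpansive mapping $T:\mathbb R^d\to\mathbb R^d$,*

*for which $\mathrm{dist}(0,\Omega)\le1$ and algorithm (1), started at $x^1=0$, satisfies*
$$r_k\ge\|x^k-y^k\|\ge\varepsilon\qquad\text{for all }k\le\varepsilon^{-\gamma_d}/\log^c(1/\varepsilon).$$

We first construct long sequences of affine functions and transfer them to the sphere.

**Lemma 8.** *For each $n\ge0$ there is $c$ with the following property. For all large $V$ there are $N\ge V^{\gamma_{n+2}}/\log^cV$ affine functions $\ell_k(v)=\langle p_k,v\rangle+q_k$ and points $v_k\in[-1,1]^n$ such that*
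$$\mathrm{var}\big((p_k,q_k)_k\big)\le V,\qquad \ell_k(v_k)\ge\ell_m(v_k)+1\quad(k<m).$$

*Proof.* We use Morton's ordering [11] of the grid $\{0,\dots,M-1\}^2$, where $M\ge2$ is a power of two. The binary digits of the coordinates of its $i$th point $\xi=(\xi',\xi'')$, $0\le i<M^2$, are the even-numbered and odd-numbered binary digits of $i$. The index increases with each coordinate, so a later point has at least one larger coordinate.

Suppose that the grid is traversed $m$ times in succession. Digit $j$ changes at most $mM^2/2^j$ times and has weight $2^{\lfloor j/2\rfloor}$. By the triangle inequality over the digits,
$$\mathrm{var}(\xi)\lesssim\sqrt m\,M\log M.\tag{8}$$

*Dimension $0$.* Take $\ell_k=-k$.

*Dimension $1$.* Traverse the grid $M^2$ times. To the point $\xi$ in traversal $j$ assign
$$\zeta=\xi'-\xi'',\qquad \chi=\xi'+\xi''+2Mj,\qquad \ell(v)=2M\zeta v-\zeta^2-\chi,$$
with marked point $\zeta/M$. There $\ell$ exceeds a later function by $(\Delta\zeta)^2+\Delta\chi$, where $\Delta$ denotes the later value minus the present one.

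Within one traversal this is at least
$$|\Delta\zeta|+\Delta\chi=2\max\{\Delta\xi',\Delta\xi''\}\ge2.$$
Between traversals, $\Delta\chi\ge2$. We obtain $M^4$ functions, whose coefficients have variation $\lesssim M^3\log M$ by (8).

*From $n$ to $n+2$.* Take $N$ functions in dimension $n$ with variation at most $V$. By truncation we may assume $N\le V^{\gamma_{n+2}}$. Choose $M$ with $M^4\le V^2/N<16M^4$. Replace each $\ell_k$ by the $M^2$ functions
$$(v,\tilde v)\mapsto\ell_k(v)+2M\langle\xi,\tilde v\rangle-\|\xi\|^2,$$
with $\xi$ in Morton's order and marked points $(v_k,\xi/M)$.

At its marked point, such a function exceeds the later function indexed by $(m,\bar\xi)$ by
$$\ell_k(v_k)-\ell_m(v_k)+\|\xi-\bar\xi\|^2\ge1 .$$
There are $NM^2\ge V\sqrt N/4$ new functions. By (8), their variation is $\lesssim V+\sqrt N M^2\log M\lesssim V\log V$. This gives the exponent $1+\gamma_{n+2}/2=\gamma_{n+4}$. ∎

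**Lemma 9.** *Let $d\ge2$ and $\Gamma\ge1$. There is $c$ such that, for all small $\varepsilon$, there is a sequence of at least $\varepsilon^{-\gamma_d}/\log^c(1/\varepsilon)$ triples $(\nu_k,w_k,\tau_k)$ with the following properties. The vectors $\nu_k,w_k\in\mathbb R^d$ are orthonormal, $\tau_k\in[0,\frac1{10}]$, and*
$$0<\tau_{k+1}-\tau_k\le\varepsilon,\qquad \|\nu_m-\nu_k\|^2\le\tau_m-\tau_k,\qquad \langle w_k,\nu_m\rangle\ge\Gamma\varepsilon\qquad(k<m).$$

*Proof.* Apply Lemma 8 with $n=d-2$. Put $\zeta_k=(p_k,q_k)$, $h_k=\max_{m\ge k}\ell_m$ and $\theta_k=\mathrm{var}(\zeta_1,\dots,\zeta_k)^2$. These times increase strictly, lie in $[0,V^2]$, and satisfy $\|\zeta_m-\zeta_k\|^2\le\theta_m-\theta_k$ for $k<m$.

We first remove long gaps between the times. Interpolate $p_k$ and $h_k$ linearly in time, obtaining $p[\theta]$ and $h[\theta]$. Let $\ell[\theta]$ be the largest affine function of slope $p[\theta]$ that lies below $h[\theta]$ on $U$. Then $\ell[\theta_k]=\ell_k$.

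We have $|h_k-h_{k+1}|\le|\ell_k-\ell_{k+1}|$. So on $[\theta_k,\theta_{k+1}]$ the coefficients of $\ell[\theta]$ are Lipschitz with constant $\lesssim\|\zeta_{k+1}-\zeta_k\|/(\theta_{k+1}-\theta_k)$. Consequently the coefficient vector $\zeta[\theta]$ of $\ell[\theta]-2\theta/V$ satisfies
$$\|\zeta[\theta']-\zeta[\theta]\|^2\le c_*|\theta'-\theta|,\qquad c_*=c_*(d).$$

Divide each $[\theta_k,\theta_{k+1}]$ into $\lceil(\theta_{k+1}-\theta_k)/V\rceil$ equal parts, and let $\hat\theta_j$ be the endpoints of all parts. Their gaps are at most $V$. We claim that, for suitable $\hat v_j\in U$,
$$\langle(\hat v_j,1),\ \zeta[\hat\theta_j]-\zeta[\hat\theta_m]\rangle\ge1\qquad(j<m).$$
If $\hat\theta_j=\theta_k$ begins an undivided interval, take $\hat v_j=v_k$; all later functions $\ell[\hat\theta_m]$ lie below $h_{k+1}$. Otherwise take a point where $\ell[\hat\theta_j]$ touches $h[\hat\theta_j]$. The next gap is then at least $V/2$, and the term $-2\theta/V$ provides the margin.

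For a small constant $\beta>0$ set
$$V=\frac{c_*\beta^2}\varepsilon,\qquad Y_j=\frac\beta V\big(\zeta[\hat\theta_j]-\zeta[0]\big),\qquad \tau_j=\frac{c_*\beta^2\hat\theta_j}{V^2}.$$
Let $\nu_j$ and $w_j$ be the unit vectors along $(Y_j,1)$ and $\big(-(\hat v_j,1),\ \langle(\hat v_j,1),Y_j\rangle\big)$. They are orthogonal. If $c_*\beta^2\le\frac1{10}$, then $\|Y_j\|\le1$, and for $j<m$,
$$\|\nu_m-\nu_j\|^2\le\|Y_m-Y_j\|^2\le\tau_m-\tau_j,\qquad \langle w_j,\nu_m\rangle\ge\frac\beta{2\sqrt d\,V}=\frac{\varepsilon}{2\sqrt d\,c_*\beta}.$$
It remains to choose $\beta$ small in terms of $d$ and $\Gamma$. ∎

*Proof of Theorem 2.* Put
$$L=2\sqrt{c_1c_2},\qquad E=9(b/a)^3,\qquad \omega=4E\varepsilon\max\{1,1/(aL)\},\qquad \Gamma=4E\omega/\varepsilon .$$
The number $\Gamma$ does not depend on $\varepsilon$. Number the triples of Lemma 9 by $k_0,\dots,N$, where $k_0=1+\lfloor a/(4b\varepsilon)\rfloor$. Note that
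$$\|\nu_m-\nu_k\|\ge\langle w_k,\nu_m\rangle\ge\varepsilon\qquad(k_0\le k<m).$$

*Step 1: the model trajectory.* Define
$$\sigma_{k_0}=\frac{\lambda_{k_0}}{\lambda_1+\dots+\lambda_{k_0-1}}\in[4\varepsilon,\ 8(b/a)^2\varepsilon],\qquad \sigma_k=4(\tau_{k+1}-\tau_k)\quad(k_0<k<N).$$
For $k_0\le k<N$ let $e_k=\varepsilon w_k+\sigma_k\nu_k$. For $k<k_0$ let $e_k=(\lambda_k/\lambda_{k_0})e_{k_0}$ and $\nu_k=\nu_{k_0}$. Then $\varepsilon/E\le\|e_k\|\le E\varepsilon$.

Starting from $x_1=0$ and $\rho_1=0$, put
$$t_k=x_k+e_k,\qquad \rho_{k+1}=\langle t_k,\nu_{k+1}\rangle,\qquad x_{k+1}=\rho_{k+1}\nu_{k+1}.$$
The first points move along one ray, and $\rho_{k_0}=1$. For $k\ge k_0$,
$$\rho_{k+1}-\rho_k=\sigma_k-\tfrac12(\rho_k+\sigma_k)\|\nu_{k+1}-\nu_k\|^2+\varepsilon\langle w_k,\nu_{k+1}\rangle .$$
The last term lies in $[0,\tau_{k+1}-\tau_k]$. For small $\varepsilon$, induction gives $\rho_k+\sigma_k\le2$, $\rho_N\le2$ and
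$$3(\tau_{k+1}-\tau_k)\le\rho_{k+1}-\rho_k\le\sigma_k+\tau_{k+1}-\tau_k .$$

Hence, for $k_0\le j<m$,
$$\langle\nu_j,x_m\rangle\ge\rho_j+2(\tau_m-\tau_j),\qquad \langle\nu_j,e_m\rangle\ge-\varepsilon\|\nu_j-\nu_m\|\ge-(\tau_m-\tau_j).$$
Also $\langle\nu_j,e_j\rangle>0$ for every $j<N$. Including the initial ray, we obtain
$$\langle\nu_j,x_m\rangle>\rho_j\quad(j<m\le N),\qquad \langle\nu_j,t_m\rangle>\rho_j\quad(j\le m<N).\tag{9}$$

It follows that
$$\langle e_k,x_m-x_k\rangle\ge\varepsilon\rho_m\langle w_k,\nu_m\rangle\ge\Gamma\varepsilon^2\qquad(k_0\le k<m).\tag{10}$$
Moreover,
$$\langle e_k,x_m-x_k\rangle>\tfrac12\|e_k\|^2\qquad(1\le k<m\le N).\tag{11}$$
For $k\ge k_0$ this follows from (10). For $k<k_0$ it holds at $m=k+1$, because the component of $e_k$ along the ray is at least four times the orthogonal component. The left side is larger for all later $m$, by (10) applied at $k_0$.

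*Step 2: the bifunction.* Let $\hat e_k=e_k/\|e_k\|$. Put $Z_{k_0}=[0,x_{k_0}]$ and $Z_k=\{x_k\}$ for $k_0<k\le N$. By (10), $\langle\hat e_k,x_m-x_k\rangle\ge4\omega$ for $k_0\le k<m$, whereas $\langle\hat e_k,x-x_k\rangle\le0$ on $Z_k$. Consider
$$\Phi_0(x)=\max\Big\{0,\ \max_{k_0\le k<N}\beta_k\big(2\omega-\langle\hat e_k,x-x_k\rangle\big)\Big\}$$
with weights $\beta_k>0$.

On the $\frac32\omega$-neighbourhood of $Z_k$, $k<N$, the earlier terms are negative and the $k$th term is at least $\beta_k\omega/2$. If the weights decrease fast enough, $\Phi_0$ equals the $k$th term there. On the corresponding neighbourhood of $Z_N$ it vanishes.

Convolve $\Phi_0$ with a smooth probability density supported in the ball of radius $\omega/2$, and call the resulting convex function $\Phi$. Then $\nabla\Phi=-\beta_k\hat e_k$ on the $\omega$-neighbourhood of $Z_k$, and $\nabla\Phi(x_N)=0$. After multiplying all weights by a small constant, $\nabla\Phi$ is $(L/2)$-Lipschitz and $\beta_k\le\|e_k\|/\lambda_k$. Define
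$$F(x)=\nabla\Phi(x)-\sum_{k=k_0}^{N-1}\chi_k(x)\Big(\frac{\|e_k\|}{\lambda_k}-\beta_k\Big)\hat e_k,\qquad \chi_k(x)=\min\Big\{1,\Big(2-\frac{2\,\mathrm{dist}(x,Z_k)}{\omega}\Big)_+\Big\}.$$

The summands have disjoint supports and Lipschitz constants at most $2E\varepsilon/(a\omega)\le L/2$. So $F$ is $L$-Lipschitz, which gives the Lipschitz-type condition with constants $c_1,c_2$. At every point, $F$ is a positive multiple of the monotone field $\nabla\Phi$, so $f$ is pseudomonotone. The remaining parts of Assumptions B are clear. Finally, $F(x_N)=0$ and
$$\lambda_kF=-e_k\quad\text{near }x_k\text{ and near }t_k\qquad(1\le k<N).\tag{12}$$

*Step 3: the nonexpansive mapping.* As in the example of Genel and Lindenstrauss [6], we prescribe the mapping along a trajectory and then extend it. For a small $\kappa>0$ define $x^1=0$ and
$$t^k=x^k+e_k,\qquad x^{k+1}=\big(\langle t^k,\nu_{k+1}\rangle+\kappa^k\big)\nu_{k+1},$$
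where $\kappa^k$ is the $k$th power of $\kappa$. As $\kappa\to0$, these finitely many points tend to $t_k$ and $x_{k+1}$. Set
$$Tt^k=t^k+\frac{2\kappa^k}\mu\,\nu_{k+1}\quad(k\le N-2),\qquad Tx_N=x_N .$$
For $k<m\le N-2$,
$$\|Tt^k-Tt^m\|^2-\|t^k-t^m\|^2=-\frac{4\kappa^k}\mu\big(\langle\nu_{k+1},t_m\rangle-\rho_{k+1}+o(1)\big).$$
By (9), the points are distinct and this difference is negative for small $\kappa$. The same computation applies with $x_N$ in place of $t^m$. Lemma 2 extends $T$ to a nonexpansive mapping of $\mathbb R^d$. Then $x_N\in\Omega$ and $\|x_N\|\le2$.

*Step 4: the run of the algorithm.* Suppose that (1) has produced $x^1,\dots,x^k$, with $k\le N-2$. By (12), for small $\kappa$ it computes
$$y^k=z^k=t^k=u^k=x^k+e_k,\qquad s^k=t^k+2\kappa^k\nu_{k+1}.$$
Its two cuts are therefore
$$\langle e_k,x-x^k\rangle\ge\tfrac12\|e_k\|^2,\qquad \langle\nu_{k+1},x\rangle\ge\|x^{k+1}\| .$$

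The point $x^{k+1}$ is the projection of $0$ onto the second half-space. For small $\kappa$, the strict inequalities (9) and (11) show that it satisfies all other cuts made so far. Hence $x^{k+1}=P_{C_{k+1}}(0)$.

Thus $r_k\ge\|x^k-y^k\|\ge\varepsilon/E$ for all $k\le N-2$. Replacing $F$ and $T$ by $\frac12F(2\,\cdot)$ and $\frac12T(2\,\cdot)$ halves all points and preserves the hypotheses. Running the construction with $2E\varepsilon$ in place of $\varepsilon$, and increasing $c$, proves the theorem. ∎

The two theorems together determine the exponent.

**Corollary 2.** *Fix $d\ge2$, $c_1,c_2>0$, and parameters admissible for $\|A\|=1$. Let $N_d(\varepsilon)$ be the supremum of $\min\{k:r_k<\varepsilon\}$ over all problems and starting points satisfying Assumptions A and B with $\mathcal H_1=\mathbb R^d$, $\|A\|\le1$ and $\mathrm{dist}(x^1,\Omega)\le1$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{\log N_d(\varepsilon)}{\log(1/\varepsilon)}=\gamma_d .$$
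*In particular, no exponent smaller than $2$ is valid in all dimensions.*

**Conclusion.** On $\mathbb R^d$, $d\ge2$, algorithm (1) needs $\varepsilon^{-\gamma_d+o(1)}$ iterations in the worst case to make its step residual smaller than $\varepsilon$. No admissible choice of parameters made in advance changes this exponent. We have not determined the optimal subpolynomial factor. The examples use pseudomonotone operators and both cuts, so they leave open whether the exponent is smaller for monotone $f$ or with a single cut per iteration.
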